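# Least-squares model averaging over arbitrary candidate collections: a characterization of oracle improvement and a converse to the one-half bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which collections of least-squares models allow model averaging (MA) to improve the risk order of model selection (MS). For every design and every finite collection, the largest ratio $G$ of the MS oracle risk to the MA oracle risk, over means and error covariances, satisfies $\max\{h,1+\kappa^2\}\le G\le h^2(1+\kappa^2)$. Here $h$ is a matrix version of the Helly number, and $\kappa$ measures how far the projections are from commuting. Neither depends on the signal. We also prove a converse to the one-half bound for nested models: MA never more than halves the MS risk if and only if the projections commute and the collection is closed under majority vote. Under orthogonal and diagonally dominant designs, the ordinary Helly number of the model list determines $G$ up to a square, and the square cannot be removed. Finally, when the one-half bound holds, $t$ models always come within a factor $1+1/t$ of the MA oracle. Already at Helly number three, any prescribed number of models may retain almost none of the gain.

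## 1 Introduction

Given several regression models, one may report a single fit or a convex combination of fits. Both strategies have data-driven versions that approach their own oracles under suitable conditions; see Li (1987) for model selection (MS), and Hansen (2007), Bellec (2018) and Peng (2026) for model averaging (MA). The choice between them therefore depends on how far apart the two oracles can be.

This is well understood for nested models. Peng and Yang (2022) and Xu and Zhang (2025) identify when MA removes a fixed fraction of the MS risk. G. Cui and Yang (2026) treat arbitrary fixed orderings and list the non-nested comparison as open. All subsets of an orthogonal basis are studied by Peng et al. (2025) and Peng (2025).

The closest work is B. Cui and Yang (2026), hereafter CY. Their Proposition 2 shows that nested MA retains at least half of the MS risk, for every mean and every error covariance. For non-nested models they exhibit improvement in risk order and describe it through a sum along an oracle reoptimization path. That sum, and the assumptions imposed along the path, depend on the unknown mean. They do not identify which features of a model list make large gains possible. We ask three questions.

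*$Q_1$: For which designs and candidate collections can MA improve the risk order, and by how much?*

*$Q_2$: Which collections, besides nested ones, obey the one-half bound?*

*$Q_3$: For which collections does a bounded number of models retain the gain at every signal?*

For $Q_1$, we show that there are exactly two sources of order improvement. The collection may lack a model that reconciles what its members nearly agree on. Alternatively, the bias of an average may cancel the error of a candidate. We define an index for each source and bound the largest gain above and below by polynomials in these indices. The bounds are free of the sample size, the dimension and the number of models.

For $Q_2$, we give a necessary and sufficient condition. It covers many non-nested lists under orthogonal designs. It fails as soon as two candidates have a canonical correlation strictly between zero and one, whatever other models are included.

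For $Q_3$, we show that the same condition yields approximation by few models without any assumption on the signal. The conclusion can fail completely at the next value of the Helly number.

Section 2 fixes the setting and Section 3 defines the indices. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Material that follows the references.

## 2 Problem set-up

We observe $Y=\mu+\epsilon\in\mathbb R^{n\times q}$, where $E\epsilon=0$ and $\Sigma=E(\epsilon\epsilon^T)$ is finite. Ordinary regression is the case $q=1$. For $q>1$, the same model or weights are used for all responses.

Let $\mathcal C=\{P_1,\ldots,P_M\}$, $M\ge2$, be the distinct orthogonal projections onto the candidate column spaces. The design is fixed and arbitrary, and the empty model is allowed. An average $A=\sum_m w_mP_m$ ranges over the convex hull $\mathcal K$ of $\mathcal C$. Omitting the factor $1/n$, its risk is
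$$R(A)=E\|AY-\mu\|_F^2=\|(I-A)\mu\|_F^2+\operatorname{tr}(A^2\Sigma).$$
Put $R_{\rm MS}=\min_{P\in\mathcal C}R(P)$, $R_{\rm MA}=\min_{A\in\mathcal K}R(A)$ and $\Delta=R_{\rm MS}-R_{\rm MA}$.

The *gain* $G=G(\mathcal C)$ is the least constant such that
$$R_{\rm MS}\le G\,R_{\rm MA}\qquad\text{for all }q,\ \mu\text{ and }\Sigma .$$
We write $G_1\le G$ for the corresponding constant with $q=1$. By continuity, requiring $\Sigma$ to be nonsingular changes neither constant. A sequence of collections admits improvement in risk order, meaning $R_{\rm MA}/R_{\rm MS}\to0$ for some means and covariances, exactly when $G\to\infty$. The one-half bound of CY says that $G_1\le2$ for nested collections.

To treat bias and variance together, define the block-diagonal matrices
$$\widetilde A=(I-A)\oplus A,\qquad \Omega=\mu\mu^T\oplus\Sigma .$$
Then $R(A)=\operatorname{tr}(\widetilde A^2\Omega)$. The map $A\mapsto\widetilde A$ is affine, and $\widetilde P$ is a projection of rank $n$ for each $P\in\mathcal C$. Every positive semidefinite $\Omega$ of this block form arises with $q\le n$. We use $\preceq$ for the positive semidefinite order.

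## 3 The Helly index and the obliqueness of a collection

The *Helly index* $h$ is the least number such that every $A\in\mathcal K$ admits a candidate $P\in\mathcal C$ with
$$\widetilde P\preceq h\widetilde A,\qquad\text{that is,}\qquad P\preceq hA\quad\text{and}\quad I-P\preceq h(I-A).\tag{1}$$
Choosing the candidate of largest weight shows that $h\le M$, but $h$ can be much smaller.

The *obliqueness* $\kappa$ is the least number such that
$$\|\widetilde P\widetilde Az\|\le\kappa\,\|(I-\widetilde P)\widetilde Az\|\qquad\text{for all }P\in\mathcal C,\ A\in\mathcal K,\ z\in\ker\widetilde P.\tag{2}$$
To interpret (2), take a signal lying in model $P$. An average has some bias at that signal, and $\kappa$ compares the part of this bias outside the model with the part inside. The outside part can cancel an approximation error of $P$. The second block of (2) is the analogous statement for noise. The definition is related to the bounds on scaled projections of Stewart (1989).

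The name of $h$ comes from the commuting case, which includes every list of subsets of an orthogonal design. In a common eigenbasis, the candidates form a family $\mathcal F$ of sets of coordinates. A *requirement* is a statement "$j\in S$" or "$j\notin S$". A set of requirements is *feasible* if some $S\in\mathcal F$ satisfies all of them. The *Helly number* $H$ is the largest size of an infeasible set whose proper subsets are all feasible.

The *majority* of three sets consists of the coordinates that belong to at least two of them. For commuting projections $P,Q,T$, it corresponds to $PQ+PT+QT-2PQT$.

**Proposition 1 (Commuting collections).** *If the candidates commute, then $\kappa=0$, $h=H\ge2$ and $G=G_1$. Moreover, $H=2$ if and only if $\mathcal F$ is closed under majority.*

The last equivalence is classical (Baker and Pixley, 1975). Such families are exactly those defined by logical constraints on two coordinates at a time (Schaefer, 1978).

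## 4 Oracle risk improvement for arbitrary collections

### 4.1 A characterization for every design

**Theorem 4.1 (The two sources of improvement).** *For every design and every finite candidate collection,*
$$\max\{h,\ 1+\kappa^2\}\ \le\ G\ \le\ h^2(1+\kappa^2).$$
*Hence a sequence of collections admits improvement in risk order if and only if $\max\{h,\kappa\}\to\infty$. More precisely:*

*(i) For each $A\in\mathcal K$ there is one $P\in\mathcal C$ such that $R(P)\le h^2(1+\kappa^2)R(A)$ for all $\mu$ and $\Sigma$ simultaneously.*

*(ii) $G_1\ge1+\kappa^2$.*

*(iii) Let $k\ge2$, and let $g_k$ be the least constant such that $R_{\rm MS}\le g_kR(A)$ for all $q,\mu,\Sigma$ and all equally weighted averages $A$ of $k$ candidates, with repetition allowed. Then*
$$g_k\ge\frac{hk}{h+k-1}.$$

By part (i), when both indices are bounded, each average can be replaced by a single model, chosen without knowledge of the signal, at the cost of a constant factor. By part (iii), a large Helly index can be exploited without tuning any weights: at suitable signals, a plain mean of $k$ models gains a factor of about $\min\{h,k\}$.

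Enlarging the list may reduce $h$, but it never reduces $\kappa$. This bears on the question in CY about factor-structured designs.

**Example 1 (An observed factor).** Let $f,e_1,\ldots,e_m$ be orthonormal, and put $x_i=\lambda f+(1-\lambda^2)^{1/2}e_i$ with $0<\lambda<1$. Suppose that $\mathcal C$ contains the one-predictor models on $f,x_1,\ldots,x_m$. In (2), take $P=ff^T$, $A=m^{-1}\sum_ix_ix_i^T$ and $z=(0,v)$ with $v=\sum_ie_i$. Then $Av$ is proportional to $\lambda f+(1-\lambda^2)^{1/2}v/m$, so
$$G_1\ge1+\frac{m\lambda^2}{1-\lambda^2}.$$
No finite enlargement of the list removes this gain.

The method also applies to homoscedastic errors when the candidates have a common dimension, as in complete subset regression (Elliott et al., 2013).

**Corollary 1 (Homoscedastic errors).** *Suppose that all candidates have rank $d$. Let $G^0$ be the gain with $\Sigma$ restricted to multiples of $I$. Define $h_0$ and $\kappa_0$ by (1) and (2) using only the first block $I-A$, and put $V=d/\min_{A\in\mathcal K}\operatorname{tr}(A^2)$. Then*
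$$\max\{h_0,\ 1+\kappa_0^2,\ V\}\le G^0\le\max\{h_0^2(1+\kappa_0^2),\ V\}.$$

The gains in Theorem 4.1 can be realized from data when the collection is fixed and information accumulates. Suppose that $\Sigma$ is known and $Y_1,\ldots,Y_s$ are independent copies of $Y$. Consider the average loss $s^{-1}\sum_i\|AY_i-\mu\|_F^2$ and the Mallows criterion $s^{-1}\sum_i\|Y_i-AY_i\|_F^2+2\operatorname{tr}(A\Sigma)$. Both are quadratic in $A$, and they converge almost surely, uniformly on $\mathcal K$, to $R(A)$ and $R(A)+\operatorname{tr}\Sigma$. Thus Mallows averaging has limiting loss $R_{\rm MA}$, while no selection rule has limiting loss below $R_{\rm MS}$.

### 4.2 A converse to the one-half bound

Let $\rho$ be the largest canonical correlation in $(0,1)$ between two candidate spaces, with $\rho=0$ if there is none. The candidates commute exactly when $\rho=0$.

**Theorem 4.2 (When averaging at most halves the risk).** *For every design and every finite collection,*
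$$G_1\ge\frac{2}{1-\rho},$$
*and $G=G_1=2/(1-\rho)$ when $M=2$. The following statements are equivalent:*

*(a) $R_{\rm MA}\ge R_{\rm MS}/2$ for every $\mu\in\mathbb R^n$ and every $\Sigma$;*

*(b) $G=2$;*

*(c) the candidates commute and are closed under majority.*

Nested models satisfy (c), because the majority of three of them is the middle one. The theorem identifies the property of nesting on which the one-half bound depends.

### 4.3 Orthogonal and diagonally dominant designs

For the following designs, order improvement is a purely combinatorial matter.

**Theorem 4.3 (Commuting collections).** *If the candidates commute, then*
$$H\le G\le \frac{H(H+1)}2 .$$
*For every $H\ge2$ the lower bound is attained by some collection.*

Theorem 4.5 shows that the order $H^2$ is also attained. By Theorems 4.2 and 4.3, no commuting collection has a gain strictly between $2$ and $3$.

**Example 2 (Structured model lists).** Consider an orthogonal design.

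- Any list defined by rules of the forms "$i$ requires $j$", "not both $i$ and $j$" and "at least one of $i$ and $j$" has $G=2$. This includes all subsets, strong heredity, and choices among alternative codings of a variable.
- Weak heredity for two-factor interactions has $H=3$, since one cannot include an interaction and exclude both parents. Hence $3\le G\le6$.
- All subsets of size at most $d$ from more than $d$ predictors have $H=d+1$. A dimension cap therefore permits order improvement as $d\to\infty$.

**Assumption 1 (Diagonal dominance).** The design $X$ has full column rank. Each of $\Gamma=X^TX/n$ and $\Gamma^{-1}$ has diagonal entries at most $L$, and each diagonal entry exceeds the sum of the other absolute entries in its row by at least $\delta>0$.

The condition on $\Gamma^{-1}$ is Assumption 4 of CY. Both conditions hold for $\Gamma_{ij}=\lambda^{|i-j|}$ with $|\lambda|<1/3$.

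**Theorem 4.4 (Correlated designs).** *Under Assumption 1, let the candidates be any family of predictor subsets with Helly number $H$. There are positive constants $c$ and $C$, depending only on $\delta$ and $L$, such that*
$$cH\le G_1\le G\le CH^2 .$$

### 4.4 Oracle gains from small candidate collections

The oracle path of CY starts at the MS oracle. At each step it admits the candidate giving the lowest risk after all active weights are reoptimized. Let $R_t$ be its risk after at most $t$ admissions.

**Theorem 4.5 (Retention of the gain).** *Let $t\ge1$.*

*(i) If the candidates commute and $H=2$, then for all $\mu$ and $\Sigma$ some equally weighted average of $t$ candidates has risk at most $(1+1/t)R_{\rm MA}$. Moreover,*
$$R_t\le\Bigl(1+\frac4{t+4}\Bigr)R_{\rm MA}.$$

*(ii) For every $\alpha\in(0,1/3]$ there is a problem with $H\le3$ and $\Delta\ge\alpha R_{\rm MS}>0$ in which every average of $t$ candidates has risk at least $R_{\rm MS}-2\alpha\Delta$.*

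*(iii) For every integer $r\ge3$ there is a problem with $H\le2r$ and $R_{\rm MS}\ge(r^2/20)R_{\rm MA}>0$ in which every average of $t$ candidates has risk at least $R_{\rm MS}/25$.*

*The problems in (ii) and (iii) have an orthogonal design, one response and homoscedastic errors. The averages there may have arbitrary weights.*

Theorem 4.3 of CY gives the factor $1+1/(t+1)$ for dimension-capped subsets of an orthogonal design, under a capacity condition on the signal. Part (i) concerns a different class of lists and needs no condition on the signal or the errors. Parts (ii) and (iii) show that orthogonality alone gives no such guarantee, whatever search algorithm is used.

## 5 Conclusion and discussion

Two signal-free indices decide whether a candidate collection allows averaging to improve the risk order. The Helly index records what the list is missing, and the obliqueness records correlation among its members. The smallest possible gain, a factor of two, occurs exactly for commuting collections closed under majority. For those collections, a few models always suffice.

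These results describe the largest gain over means and covariances, and the gain at a particular signal may be smaller. Two technical questions remain. First, our proof of $G\ge h$ for arbitrary designs uses several responses. One response suffices in Theorems 4.2–4.5, but we do not know whether bounded $G_1$ always implies bounded $G$. Second, all upper bounds apply to homoscedastic errors, but our two-sided characterization for that case requires a common dimension.

## Supplementary Material

### S1 Proof of Theorem 4.1 and Corollary 1

**Part (i).** Given $A$, choose $P$ satisfying (1), and put $B=\widetilde A$. Write $B$ in blocks, with index 1 for the range of $\widetilde P$ and index 2 for its kernel.

Condition (2) says that $\|B_{12}z\|\le\kappa\|B_{22}z\|$ for all $z$. The map $B_{22}z\mapsto B_{12}z$ is therefore well defined. Extending it by zero gives $B_{12}=CB_{22}$ with $\|C\|\le\kappa$.

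For any $x=(x_1,x_2)$, put $y=(x_1,-C^Tx_1)$. Then $(By)_2=0$, so
$$y^TBx=y^TBy\ge\|x_1\|^2/h$$
by (1). Also $y^TBx\le(1+\kappa^2)^{1/2}\|x_1\|\,\|Bx\|$. Hence $\widetilde P\preceq h^2(1+\kappa^2)\widetilde A^2$. Taking the trace against $\Omega$ proves (i).

**Part (ii).** For $x=(\mu,\xi)\in\mathbb R^{2n}$ and $\Sigma=\xi\xi^T$, we have $R(A)=\|\widetilde Ax\|^2$. Fix $P$ and $A$. The kernels of the lifted candidates are distinct and have equal dimension. Thus the vectors $z\in\ker\widetilde P$ lying in no other such kernel are dense in $\ker\widetilde P$.

Take such a $z$, and write $b=\widetilde Az$, $b_1=\widetilde Pb$ and $b_2=b-b_1$. Suppose that $b_1\ne0$, and set
$$\nu=-\frac{\|b\|^2}{\|b_1\|^2}\,b_1,\qquad x_s=\frac zs+\nu,\qquad A_s=(1-s)P+sA .$$
At $x_s$ we have $R(P)=\|\nu\|^2$, while the risk of every other candidate diverges as $s\downarrow0$. On the other hand,
$$\widetilde A_sx_s=(1-s)\nu+b+s\widetilde A\nu\longrightarrow\nu+b .$$
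Therefore $\|\nu\|^2\le G_1\|\nu+b\|^2$. Since
$$\|\nu\|^2=\frac{\|b\|^4}{\|b_1\|^2},\qquad\|\nu+b\|^2=\frac{\|b\|^2\|b_2\|^2}{\|b_1\|^2},$$
we obtain $\|b_1\|^2\le(G_1-1)\|b_2\|^2$. This is trivial if $b_1=0$, and it extends by continuity to all $z\in\ker\widetilde P$. Thus $\kappa^2\le G_1-1$.

**Part (iii).** Write $g=g_k$, which we may assume finite. Let $D$ be an equally weighted average of $k$ candidates. For every block-diagonal $\Omega\succeq0$ of trace one, the definition of $g$ gives
$$\min_{A'\in\mathcal K}\operatorname{tr}\{(\widetilde{A'}-g\widetilde D^2)\Omega\}\le0 .$$
By the minimax theorem, a single $A'\in\mathcal K$ works for all such $\Omega$. Since the matrices are block diagonal, this means $\widetilde{A'}\preceq g\widetilde D^2$.

Now fix $A=\sum_mw_mP_m$, and let $D$ be the mean of $k$ independent draws from $w$. Then $E\widetilde D^2=(1-1/k)\widetilde A^2+\widetilde A/k$. Averaging the corresponding matrices $A'$ gives another member of $\mathcal K$. Applying (1) to it yields $P\in\mathcal C$ with
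$$\widetilde P\preceq a\widetilde A^2+b\widetilde A,\qquad a=hg(1-1/k),\quad b=hg/k.\tag{S1}$$

For an orthogonal projection $\Pi$ and $F\succeq0$, the relation $\Pi\preceq F$ holds exactly when $\operatorname{ran}\Pi\subseteq\operatorname{ran}F$ and $v^TF^+v\le1$ for all unit $v\in\operatorname{ran}\Pi$. Here $F^+$ is the pseudoinverse.

Take a unit $v\in\operatorname{ran}\widetilde P$. By (S1), it is a combination of unit eigenvectors of $\widetilde A$ with eigenvalues $\lambda_i>0$, say with coefficients $v_i$. Let $U$ equal $1/\lambda_i$ with probability $v_i^2$. Then (S1) gives
$$E\frac{U^2}{a+bU}\le1 .$$
The function $u^2/(a+bu)$ is convex on $(0,\infty)$, so $(EU)^2\le a+b\,EU$. Thus $v^T\widetilde A^+v=EU\le h'$, where $h'$ is the positive root of $u^2=a+bu$. It follows that $\widetilde P\preceq h'\widetilde A$.

Since $A$ was arbitrary, the minimality of $h$ forces $h\le h'$. Hence $h^2\le a+bh$, which rearranges to $g\ge hk/(h+k-1)$. Finally $G\ge g_k$, and letting $k\to\infty$ gives $G\ge h$. ∎

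**Corollary 1.** The three arguments apply unchanged to the first block alone, that is, to $\Sigma=0$. In part (ii), the kernels are now the candidate spaces, which are distinct and of equal dimension. Letting $\Sigma=\sigma^2I\to0$ gives $G^0\ge\max\{h_0,1+\kappa_0^2\}$, and taking $\mu=0$ gives $G^0\ge V$. Conversely, the candidate from part (i) has squared bias at most $h_0^2(1+\kappa_0^2)$ times that of $A$. Its variance is $\sigma^2d\le V\sigma^2\operatorname{tr}(A^2)$. ∎

### S2 Proof of Proposition 1 and Theorem 4.3

In a common eigenbasis, $\widetilde A$ is diagonal and is indexed by the $2n$ requirements. Its entry $\tau_\ell$ is the total weight of the candidates that violate requirement $\ell$. Thus $\kappa=0$, and
$$R(A)=\sum_\ell\omega_\ell\tau_\ell^2,\tag{S2}$$
where $\omega$ is the diagonal of $\Omega$. Every $\omega\ge0$ arises with $q=1$, so $G=G_1$.

A coordinate on which two candidates differ gives a minimal infeasible pair, so $H\ge2$. Every infeasible set has $\sum_\ell\tau_\ell\ge1$. The requirements with $\tau_\ell<1/H$ therefore contain no minimal infeasible set, and some candidate satisfies them all. That candidate obeys (1) with constant $H$, so $h\le H$.

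Conversely, take a minimal infeasible set $\ell_1,\ldots,\ell_H$. There are candidates $S_1,\ldots,S_H$ such that $S_i$ violates only $\ell_i$ among these requirements. Their mean has $\tau_{\ell_i}=1/H$ for each $i$, while every candidate violates some $\ell_i$. Hence $h\ge H$.

If $H\ge3$, the majority of $S_1,S_2,S_3$ satisfies every $\ell_i$, so it is not in $\mathcal F$. If $H=2$, take any three candidates. Any two of the requirements describing their majority are both satisfied by one of the three. These requirements are therefore jointly feasible, and the majority is in $\mathcal F$. This proves Proposition 1.

The lower bound in Theorem 4.3 follows from Theorem 4.1. For the upper bound, draw $H+1$ candidates independently from $w$, and consider the requirements violated by at most one draw. Any $H$ of these are all satisfied by some draw, so some candidate satisfies all of them. This candidate violates $\ell$ with probability at most $\binom{H+1}2\tau_\ell^2$. By (S2), its expected risk is at most $\binom{H+1}2R(A)$.

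For attainment, take the $H$ models that each omit one of $H$ predictors. Their Helly number is $H$. All cross terms in (S2) are nonnegative, so $R(A)\ge\sum_mw_m^2R(P_m)\ge R_{\rm MS}/H$. ∎

### S3 Rounding in majority-closed collections

The next lemma interpolates between drawing a model at random and taking the median probability model of Barbieri and Berger (2004). Related threshold roundings are used for linear objectives in constraint satisfaction (Dalmau et al., 2018).

**Lemma S1.** *Suppose that the candidates commute and $H=2$. For every $A\in\mathcal K$ and $\eta\in(0,1]$, there is a random candidate $P$ such that*
$$(1-\eta)R(EP)+\eta\,ER(P)\le(1+\eta)R(A).$$

*Proof.* Let $S\in\mathcal F$ and $\theta\in[0,1/2]$. Form $S_\theta$ by imposing every requirement with $\tau_\ell<\theta$ and leaving the other coordinates of $S$ unchanged. A requirement and its negation are never both imposed.

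We claim that $S_\theta\in\mathcal F$. Otherwise, since $H=2$, it satisfies requirements $\ell,\ell'$, possibly equal, that are jointly infeasible. Then $\tau_\ell+\tau_{\ell'}\ge1$. The candidate $S$ violates one of them, say $\ell$, so $\ell$ was imposed and $\tau_\ell<\theta$. But then $1-\tau_{\ell'}<\theta$, so the negation of $\ell'$ was imposed. This is a contradiction.

Put $f(x)=(1-\eta)x^2+\eta x$, and define $\psi\ge0$ on $[0,1/2]$ by
$$f(\psi(\tau))=(1+\eta)\tau^2 .$$
Solving the quadratic shows that $\psi$ is convex, with $\psi(0)=\psi'(0)=0$, $\psi(1/2)=1/2$ and $\psi'(1/2)=1+\eta$. In particular, $\psi(\tau)/\tau$ is a distribution function on $[0,1/2]$. Draw $\theta$ from it, draw $S$ independently from $w$, and let $P$ correspond to $S_\theta$.

A requirement with $\tau_\ell=\tau\le1/2$ is violated by $S_\theta$ with probability $\tau\Pr(\theta\le\tau)=\psi(\tau)$. Its negation is violated with probability $1-\psi(\tau)$. The tangent to $\psi$ at $1/2$ gives $1-2\psi(\tau)\le(1+\eta)(1-2\tau)$, so
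$$f(1-\psi(\tau))=f(\psi(\tau))+1-2\psi(\tau)\le(1+\eta)(1-\tau)^2 .$$
Thus every requirement has a new violation probability $\tau'_\ell$ with $f(\tau'_\ell)\le(1+\eta)\tau_\ell^2$. The left side of the lemma equals $\sum_\ell\omega_\ell f(\tau'_\ell)$, and (S2) completes the proof. ∎

### S4 Proof of Theorem 4.2

We use the two-subspace decomposition (Halmos, 1969). Given two orthogonal projections, the space splits into mutually orthogonal lines and planes invariant under both. On each plane they project onto two lines at an angle in $(0,\pi/2)$. The cosines of these angles are the canonical correlations in $(0,1)$.

**The lower bound.** If $\rho=0$, use Proposition 1 and Theorem 4.3. Otherwise write $\rho=\cos\phi$, and take $P,Q\in\mathcal C$ with an invariant plane of angle $\phi$. Choose an orthonormal basis $u,e$ of this plane such that $Pu=u$, $Pe=0$, and $Q$ projects onto $u\cos\phi+e\sin\phi$. Set
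$$\mu=u\cos\tfrac\phi2+e\sin\tfrac\phi2,\qquad\xi=-u\sin\tfrac\phi2+e\cos\tfrac\phi2,\qquad\Sigma=\xi\xi^T .$$
For $A=(P+Q)/2$ we have $(I-A)\mu=\sin^2(\phi/2)\,\mu$ and $A\xi=\sin^2(\phi/2)\,\xi$. Hence $R(A)=(1-\rho)^2/2$.

For any $T\in\mathcal C$, expanding $R(T)=1-\mu^TT\mu+\xi^TT\xi$ gives
$$R(T)=1-\rho+\cos\phi\,\bigl\{\|(I-T)u\|^2+\|Te\|^2\bigr\}-2\sin\phi\;u^TTe.\tag{S3}$$
Decompose the space for the pair $P,T$, and let $u_i,e_i$ be the components of $u,e$. On an invariant line, one of $u_i,e_i$ vanishes. On an invariant plane with angle $\theta_i$,
$$|u_i^TTe_i|=\|u_i\|\|e_i\|\sin\theta_i\cos\theta_i=\cot\theta_i\,\|(I-T)u_i\|\,\|Te_i\| .$$
The maximality of $\rho$ gives $\theta_i\ge\phi$. By the Cauchy–Schwarz inequality,
$$|u^TTe|\le\cot\phi\,\|(I-T)u\|\,\|Te\| .$$
Substituting in (S3) yields $R(T)\ge1-\rho$ for every candidate. Thus $G_1\ge2/(1-\rho)$.

**Two models.** Write $\Omega=ZZ^T$, and put $Z_i=\widetilde P_iZ$, so that $R(P_i)=\|Z_i\|_F^2$. The components of $Z_1$ and $Z_2$ in $\operatorname{ran}\widetilde P_1\cap\operatorname{ran}\widetilde P_2$ coincide. The remaining components lie in subspaces with largest canonical correlation at most $\rho$. Hence $\langle Z_1,Z_2\rangle\ge-\rho\|Z_1\|_F\|Z_2\|_F$. With $a_i=w_i\|Z_i\|_F$,
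$$R(A)\ge a_1^2+a_2^2-2\rho a_1a_2\ge\frac{1-\rho}2(a_1+a_2)^2\ge\frac{1-\rho}2R_{\rm MS}.$$

**The equivalence.** If (a) holds, the lower bound forces $\rho=0$. Proposition 1 and Theorem 4.3 then give $H\le G_1\le2$, which is (c). If (c) holds, Lemma S1 with $\eta=1$ gives $G\le2$, and hence (b). Clearly (b) implies (a). ∎

### S5 Proof of Theorem 4.4

Let $x_j$ be the columns of $X/\sqrt n$, and let $z_j$ be their dual basis, whose Gram matrix is $\Gamma^{-1}$. By Gershgorin's theorem, both Gram matrices have eigenvalues in $[\delta,2L]$. All candidates vanish on the orthogonal complement of the column space, so we work within the column space.

For a model $S$ with complement $U$, let
$$\Lambda_U=\Gamma_{UU}-\Gamma_{US}\Gamma_{SS}^{-1}\Gamma_{SU},$$
padded with zeros. For $v=\sum_j\beta_jx_j$,
$$(I-P_S)v=\sum_j(\Lambda_U\beta)_jz_j,\qquad\delta\|\beta_U\|^2\le v^T(I-P_S)v\le2L\|\beta_U\|^2.\tag{S4}$$
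The same formulas hold for $P_S$ in place of $I-P_S$ after exchanging $x$ with $z$, $\Gamma$ with $\Gamma^{-1}$, and $S$ with $U$. It therefore suffices to treat the first block of $\widetilde A$. Let $\Lambda$ be the $w$-weighted average of the $\Lambda_U$. Subvectors below are also padded with zeros.

**Lemma S2.** *If $\beta$ is supported on a set $J$ and $y=\Lambda\beta$, then $\|y_{J^c}\|\le(L/\delta)\|y_J\|$.*

*Proof.* We use a walk expansion of the kind studied by Malioutov et al. (2006). Absolute values and inequalities in this proof are entrywise. Write $\Gamma/L=I-B$. The symmetric matrix $|B|$ has row sums at most $1-\delta/L$. Thus $W=\sum_{k\ge0}|B|^k$ satisfies $W\ge I$ and $\|W\|\le L/\delta$.

Expanding the inverse gives $\Lambda_U/L=I_U-F_U$, where $I_U$ is the coordinate projection onto $U$. The matrix $F_U$ sums products of entries of $B$ over walks of positive length with both ends in $U$ and all interior vertices outside $U$. Define $\bar F_U$ in the same way from $|B|$. Splitting a walk that ends in $U$ at its last earlier visit to $U$ shows that $W\bar F_U\le WI_U$.

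Let $D$ and $\bar F$ be the weighted averages of $I_U$ and $\bar F_U$, and put $f=\bar F|\beta|$. Since $D\beta$ is supported on $J$,
$$D|\beta|\le|y_J|/L+f_J,\qquad|y_{J^c}|/L\le f_{J^c}.$$
Therefore $Wf\le WD|\beta|\le W|y_J|/L+Wf_J$. Cancelling $Wf_J$ gives
$$|y_{J^c}|\le Lf_{J^c}\le LWf_{J^c}\le W|y_J| ,$$
and the lemma follows. ∎

**Upper bound.** As in Section S2, choose a candidate satisfying all requirements with $\tau_\ell<1/H$. Applying (S4) and its dual gives $h\le2LH/\delta$.

Next let $v=\sum_j\beta_jx_j$ lie in a candidate model $J$, and put $y=\Lambda\beta$. Then $(I-A)v=\sum_jy_jz_j$ has squared norm at most $2L\|y\|^2$. Its inner products with the $x_j$, $j\in J$, form the vector $y_J$. Hence $\|P_J(I-A)v\|^2\ge\|y_J\|^2/(2L)$. Lemma S2 now gives $1+\kappa^2\le4L^2(1+L^2/\delta^2)$, and Theorem 4.1 yields $G\le CH^2$.

**Lower bound.** Take a minimal infeasible set of size $H$. Let $J$ and $J'$ be the predictors it requires to be included and excluded. Put $\mu=\sum_{j\in J}x_j$, $\xi=\sum_{j\in J'}z_j$ and $\Sigma=\xi\xi^T$. By (S4) and its dual, every candidate has risk at least $\delta$.

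Let $A$ be the mean of the candidates $S_1,\ldots,S_H$ from Section S2. Each omits at most one element of $J$, and each element of $J$ is omitted exactly once. Thus $\Lambda_{JJ}$ is diagonal with entries at most $L/H$. For $y=\Lambda\mathbf 1_J$, this gives $\|y_J\|^2\le L^2/H$. By Lemma S2, $\|(I-A)\mu\|^2\le C/H$. Dually, $\|A\xi\|^2\le C/H$. Hence $G_1\ge cH$. ∎

### S6 Proof of Theorem 4.5

**Part (i).** We combine Lemma S1 with Maurey's sampling argument and its greedy form (Jones, 1992). Apply the lemma to the MA oracle. The mean of $t$ independent copies of $P$ has expected risk
$$(1-1/t)R(EP)+ER(P)/t .$$
Taking $\eta=1/t$ proves the first claim.

Let $A_t$ be the current average on the oracle path. The next step does at least as well as $(1-\eta)A_t+\eta P$ for any candidate $P$. Taking expectations and using the convexity of $R$,
$$R_{t+1}\le(1-\eta)R_t+\eta R(EP)+\eta^2\{ER(P)-R(EP)\}\le(1-\eta)R_t+\eta(1+\eta)R_{\rm MA}.$$
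Since $R_0\le2R_{\rm MA}$, induction with $\eta=2/(t+4)$ proves the second claim.

**A construction for (ii) and (iii).** Fix an integer $H_0\ge3$ and let $N\to\infty$. Take orthonormal predictors, each with a squared coefficient $a_j$, called its energy, and a label $E_j\subseteq[N]=\{1,\ldots,N\}$. There are two kinds:

- $N$ *guard* predictors, with labels $\{1\},\ldots,\{N\}$ and energy $\sqrt N$ each;
- *main* predictors, specified below, with total energy one.

A set of predictors is a candidate if no $H_0$ or fewer of its labels cover $[N]$. This family is closed under deletion. Its minimal infeasible sets of requirements are therefore contradictory pairs or minimal non-candidates, so $H\le H_0$. Take $\Sigma=\sigma^2I$ with $\sigma>0$ so small that $n\sigma^2=o(1)$.

For each $i\in[N]$, the set $\{j:i\notin E_j\}$ is a candidate. The mean of these $N$ candidates omits predictor $j$ with weight $|E_j|/N$. The guards contribute $N^{-1/2}$ to its risk, so
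$$R_{\rm MA}\le\sum_{j\ \rm main}a_j(|E_j|/N)^2+o(1).\tag{S5}$$

Suppose that every candidate containing all the guards omits main energy at least $\gamma$, where $0<\gamma\le1$. The guards alone form a candidate, and omitting a guard costs $\sqrt N$. Thus
$$\gamma\le R_{\rm MS}\le1+o(1).\tag{S6}$$
In an average of $t$ candidates with risk at most $2$, each candidate lacking a guard has weight at most $\sqrt2N^{-1/4}$. The candidates containing all guards therefore have total weight $1-o(1)$. Let $\tau_j$ be the weight with which $j$ is omitted. By Jensen's inequality, uniformly over these averages,
$$R(A)\ge\Bigl(\sum_{j\ \rm main}a_j\tau_j\Bigr)^2\ge\gamma^2-o(1).\tag{S7}$$
Averages with risk above $2$ satisfy $R(A)\ge\gamma^2$ trivially.

**Part (ii).** Let $H_0=3$ and $k=\lfloor\alpha N\rfloor$. The main labels are the complements of the $k$-subsets of $[N]$, with equal energies. By (S5), $R_{\rm MA}\le(1-\alpha)^2+o(1)$.

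In a candidate containing all guards, any two of these $k$-subsets share at least two points. Otherwise their complements and one guard would cover $[N]$. Wilson (1984) proved that, if $k\ge2$ and $N\ge3(k-1)$, a family of $k$-subsets of $[N]$ with this property has at most $\binom{N-2}{k-2}$ members. This is at most a fraction $\alpha^2$ of all $k$-subsets, so we may take $\gamma=1-\alpha^2$.

By (S5) and (S6),
$$\Delta\ge2\alpha(1-\alpha)-o(1)\ge\tfrac43\alpha-o(1).$$
By (S6) and (S7), an average of $t$ candidates improves on $R_{\rm MS}$ by at most $2\alpha^2+o(1)$. Both assertions follow for large $N$.

**Part (iii).** Let $H_0=2r$ and $\tau=2/r$. There is one main predictor for each $E\subseteq[N]$, with energy $\tau^{|E|}(1-\tau)^{N-|E|}$. These energies form a product probability measure, and (S5) gives $R_{\rm MA}\le4/r^2+o(1)$.

Consider a candidate containing all guards, and suppose that its main labels have measure $\pi>0$. Any $r$ of these labels leave more than $r$ points uncovered, since guards could otherwise complete a cover. Such multiply intersecting families are classical (Frankl and Tokushige, 2018). We bound $\pi$ directly by a coupling in the manner of Marton (1986).

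Generate $r$ random labels one point at a time, each from the product measure conditioned on belonging to the candidate. At point $i$, let $p_{s,i}$ be the probability that label $s$ contains $i$, given that label's own past. Lay consecutive arcs of lengths $p_{1,i},\ldots,p_{r,i}$ around a circle of length one. Draw a fresh uniform point on the circle, and include $i$ in each label whose arc contains it. Every label has the correct marginal law, and $i$ is covered whenever $\sum_sp_{s,i}\ge1$.

Let $\mathrm{kl}$ denote the Bernoulli relative entropy. The chain rule gives, for each $s$,
$$\sum_iE\,\mathrm{kl}(p_{s,i}\|\tau)=\log(1/\pi).$$
If $\sum_sp_{s,i}<1$, the mean of the $p_{s,i}$ is below $\tau/2$. Convexity and the bound $\mathrm{kl}(x\|\tau)\ge(\tau-x)^2/(2\tau)$ for $x\le\tau$ then give
$$\sum_s\mathrm{kl}(p_{s,i}\|\tau)\ge r\tau/8=1/4 .$$
The expected number of uncovered points is therefore at most $4r\log(1/\pi)$. This number always exceeds $r$, so $\pi<e^{-1/4}$, and we may take $\gamma=0.22$.

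Since $0.22/4>1/20$ and $0.22^2>1/25$, the assertions follow from (S5)–(S7) for large $N$. ∎
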